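# Adversarially Robust Linear Regression from Second Moments: A Sharp Factor of 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

With Gaussian covariates and Euclidean attacks, the linear predictor of smallest adversarial risk is a ridge shrinkage of the regression coefficient. It is computed from second moments, through an equation that contains the constant $\sqrt{2/\pi}$. We ask how much robustness second moments can deliver when nothing else is known about the distribution. Replacing $\sqrt{2/\pi}$ by $1/\sqrt3$ gives a predictor whose adversarial risk is at most $4/3$ times the linear optimum, for every distribution, dimension, attack norm and attack radius. This factor is optimal: neither an oracle choice of the ridge penalty nor knowledge of the moments of all orders improves it. The Gaussian constant has worst-case factor exactly $1+2/\pi$. We also find the sharp factor for the ridge path under an $L^1$–$L^2$ equivalence of the residuals. Finally, we show that the Gaussian rule is asymptotically optimal for typical coefficients, under all well-conditioned covariances, if and only if quadratic forms of the whitened covariates concentrate.

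## 1 Introduction

Linear regression is one of the few settings in which the effect of adversarial inputs can be computed. For Gaussian covariates, the trade-off between standard and adversarial risk is described in [1, 2, 3, 4]. Xing, Zhang and Cheng [1] showed that the most robust linear predictor lies on the ridge path and depends only on the regression coefficient $\theta_0$ and the covariance $\Sigma$. Their two-stage estimator plugs standard estimates of these two objects into the resulting formula, and so inherits any structure, such as sparsity, that those estimates exploit.

Outside the Gaussian model, the adversarial risk also involves the mean absolute residual of each candidate predictor, which second moments do not determine. It is suggested in [1] that the dependence of the constant $c_0=\sqrt{2/\pi}$ on Gaussianity might be relaxed. However, the optimum can then leave the ridge path, so no adjustment of the constant recovers it. This leads to two questions. (1) How close to the optimum can a rule based on second moments be guaranteed to come, and which rule is best? (2) For which high-dimensional designs does the Gaussian rule lose nothing?

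We answer both.

- In Section 2, we show that every linear predictor is matched by a point of the regularization path that has no larger standard risk and, at all radii simultaneously, at most $4/3$ times its adversarial risk. The factor drops to about $1.061$ for symmetric log-concave data.
- In Section 3, we prove that $4/3$ cannot be improved by tuning the penalty, or by any rule that sees only moments, of whatever order.
- In Section 4, we show that the two-stage estimator with the constant $1/\sqrt3$ attains $4/3$ without tuning, and that no other constant does. We also compute the exact factors of three existing rules.
- In Section 5, we show that the new constant costs less than 6% on Gaussian data, and we give a necessary and sufficient condition for the Gaussian rule to be asymptotically optimal for typical $\theta_0$.

The best earlier distribution-free factor that we know is $2$. It follows from the two-sided bound on the adversarial risk in [5]. Scetbon and Dohmatob [3, 4] use related surrogates for Gaussian data, and [4] shows that the ridge penalty $\delta^2$ is optimal there up to a constant. Connections between adversarial training, penalized regression and Wasserstein robustness are developed in [6, 7, 8]. A comparison of function values cannot give a factor below $2$ for the surrogates considered here. We use their first-order optimality conditions instead. This strategy is familiar from the price of anarchy in routing games [9, 10], where $4/3$ also occurs.

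**Notation.** Coefficients are measured in an arbitrary norm $\|\cdot\|$ and attacks in its dual $\|\cdot\|_*$. We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the spectral norm, $\|u\|_A^2=u^\top Au$ and $t_+=\max(t,0)$. For a random variable $U$, $\|U\|_{L^2}^2=\mathbb EU^2$.

## 2 Adversarial Risk without Gaussianity

Let $(\mathbf x,y)\in\mathbb R^p\times\mathbb R$ have finite second moments, with $\Sigma=\mathbb E\mathbf x\mathbf x^\top$ invertible. We can always write
$$y=\mathbf x^\top\theta_0+\epsilon,\qquad \mathbb E[\mathbf x\epsilon]=0,\qquad \mathbb E\epsilon^2=\sigma^2 .$$
Let $e_\theta=y-\mathbf x^\top\theta$. The adversarial risk at radius $\delta$ is the convex function
$$R(\theta,\delta)=\mathbb E\max_{\|\mathbf x^*-\mathbf x\|_*\le\delta}(y-\theta^\top\mathbf x^*)^2=\mathbb E\big(|e_\theta|+\delta\|\theta\|\big)^2 ,$$
and $R^*(\delta)=\min_\theta R(\theta,\delta)$. The risk called $R_0$ in [1] is the case of a noiseless test response $y=\mathbf x^\top\theta_0$.

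Define
$$Q_c(r,b)=r^2+2crb+b^2,\qquad r(\theta)=\big(\|\theta-\theta_0\|_\Sigma^2+\sigma^2\big)^{1/2},\qquad \kappa(\theta)=\frac{\mathbb E|e_\theta|}{r(\theta)},$$
with $\kappa(\theta)=1$ if $r(\theta)=0$. Then
$$R(\theta,\delta)=Q_{\kappa(\theta)}\big(r(\theta),\delta\|\theta\|\big).\tag{1}$$
For centered Gaussian data, $\mathbb E|e_\theta|=c_0r(\theta)$. In general $\kappa$ is an unknown function with values in $[0,1]$.

For $0\le k<1$, let $\mathcal P_k$ be the class of distributions with $\kappa(\theta)\ge k$ for all $\theta$. Thus $\mathcal P_0$ contains every distribution considered here. Put
$$\rho_k=\left[1-\max_{k\le t\le1}(1-t^2)\Big(\frac{t-k}{1-kt}\Big)^2\right]^{-1}.$$
This is decreasing in $k$, with $\rho_0=4/3$ and $\rho_{1/\sqrt2}\approx1.061$.

The *regularization path* consists of the minimizers of $r(\theta)$ over the balls $\{\|\theta\|\le t\}$, $t\ge0$. For Euclidean attacks it is the ridge path
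$$\theta(\lambda)=(\Sigma+\lambda I)^{-1}\Sigma\theta_0,\qquad\lambda\in[0,\infty].$$
For $\ell_\infty$ attacks it is the population LASSO path.

**Theorem 1.** *Let the distribution belong to $\mathcal P_k$. Given any $\theta'$, let $\bar\theta$ minimize $r(\theta)$ subject to $\|\theta\|\le\|\theta'\|$. Then $R(\bar\theta,0)\le R(\theta',0)$, and*
$$R(\bar\theta,\delta)\le\rho_k\,R(\theta',\delta)\qquad\text{for all }\delta\ge0 .$$

Appendix A contains the proof. Since $\bar\theta$ gives up no accuracy, the path approximates the whole trade-off curve between standard and adversarial risk.

**Remark 1.** The inequality $\mathbb EU^2\le2(\mathbb E|U|)^2$ holds for symmetric log-concave variables [11] and for weighted sums of independent signs [12]. Hence $\mathcal P_{1/\sqrt2}$ contains all symmetric log-concave laws of $(\mathbf x,y)$, and all noiseless models whose covariates are a linear image of independent signs.

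## 3 Minimax Lower Bound

One might hope to beat $\rho_k$ by choosing the penalty with full knowledge of the distribution, or by using the moments to move off the path. A pair of two-dimensional models rules out both.

**Theorem 2.** *Let $0\le k\le1/\sqrt2$ and $\eta>0$. Let $\delta=1$, and let $\|\cdot\|$ be any $\ell_q$ norm on $\mathbb R^2$. There are two symmetric noiseless distributions $P_+,P_-\in\mathcal P_k$ with the same $\theta_0$, the same $\Sigma$ and the same optimal risk $R^*>0$, such that:*

1. *Under either distribution, every point of the regularization path has adversarial risk at least $(\rho_k-\eta)R^*$.*
2. *Every $\theta\in\mathbb R^2$ satisfies $\frac12\big(R_{P_+}(\theta,1)+R_{P_-}(\theta,1)\big)\ge(\rho_k-\eta)R^*$.*
3. *If $k=0$, the two distributions can be chosen so that their moments of all orders are finite and equal.*

The proof is in Appendix B. Part (1) shows that Theorem 1 is sharp for $k\le1/\sqrt2$. Part (2) also covers randomized rules, by taking expectations.

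In these models the second covariate is uncorrelated with the response and with the first covariate, so least squares ignores it. Using it increases the mean squared residual, but moves the residual onto a smaller event. This lowers the mean absolute residual, and hence the cross term in (1). The useful sign of its coefficient is opposite under $P_+$ and $P_-$.

**Remark 2.** The condition number of $\Sigma$ in this construction grows as $\eta\to0$. If noise uncorrelated with $\mathbf x$ is allowed, parts (1) and (2) hold for $k=0$ with $\Sigma$ proportional to the identity; see Appendix B.

## 4 A Distribution-free Two-stage Estimator

### 4.1 Estimator description

For $c\in[0,1]$, let $\theta_c(\delta)$ be a minimizer of
$$S_c(\theta)=Q_c\big(r(\theta),\delta\|\theta\|\big).\tag{2}$$
Since $Q_c(r,b)=c(r+b)^2+(1-c)(r^2+b^2)$, this function is convex, and strictly convex when $c<1$. It depends on the distribution only through $(\theta_0,\Sigma,\sigma)$. For Euclidean attacks, $\theta_c(\delta)=\theta(\lambda)$, where $\lambda$ is $0$, $\infty$, or a solution of
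$$\lambda\Big(1+c\delta\frac{\|\theta(\lambda)\|_2}{r(\theta(\lambda))}\Big)=\delta^2+c\delta\frac{r(\theta(\lambda))}{\|\theta(\lambda)\|_2}.$$
For $c=c_0$ and $\sigma=0$ this is the equation of [1].

The first stage of our estimator produces $(\widehat\theta_0,\widehat\Sigma,\widehat\sigma)$ by any method. The second stage substitutes these into (2) with $c=1/\sqrt3$ and returns the minimizer $\widehat\theta(\delta)$.

### 4.2 Approximation ratio

Let $\Gamma(c)$ be the smallest number such that
$$R(\theta_c(\delta),\delta)\le\Gamma(c)\,R^*(\delta)$$
for every dimension, distribution, norm, radius and choice of minimizer.

**Theorem 3.**

1. *If $1/\sqrt3\le c\le1$, then $\Gamma(c)=1+c^2$.*
2. *If $0\le c<1/\sqrt3$, then $\Gamma(c)>4/3$. Moreover, $\Gamma(0)=(3+2\sqrt2)/4$.*

*The lower bounds already hold for noiseless models with Euclidean attacks and $p\le2$.*

We prove this in Appendix C. The table lists the main cases.

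| $c$ | Rule | Exact worst-case factor |
|---|---|---|
| $0$ | penalty $\delta^2\Vert\theta\Vert^2$ [4] | $(3+2\sqrt2)/4\approx1.457$ |
| $1/\sqrt3$ | this paper | $4/3$ |
| $\sqrt{2/\pi}$ | Gaussian two-stage rule [1] | $1+2/\pi\approx1.637$ |
| $1$ | 2-Wasserstein robust regression [7] | $2$ |

Theorems 2 and 3 together answer our first question.

**Corollary 1.** *Among all rules, randomized or not, that choose a linear predictor from the second moments of $(\mathbf x,y)$, the smallest worst-case ratio of expected adversarial risk to $R^*(\delta)$ is $4/3$. It is attained by $\theta_{1/\sqrt3}$. The value remains $4/3$ for rules that are given the moments of all orders.*

The constant has an interpretation. Under the least favorable distributions for $k=0$, residuals along the ridge path have $\kappa\to1/\sqrt3$. So $1/\sqrt3$ plays the same role for them that $c_0$ plays for the Gaussian.

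**Remark 3.** Theorem 3 applies to the empirical distribution of any data set $(X,Y)$ with $X^\top X$ invertible. The adversarial training objective can therefore be minimized to within $4/3$ from the summaries $X^\top X$, $X^\top Y$ and $Y^\top Y$.

### 4.3 Effect of the first stage

The estimated moments are the exact moments of a nearby distribution, and Theorem 3 applies to that distribution too. This gives a deterministic bound. Let
$$\eta_1=\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_{\rm op},\qquad \eta_2=\|\widehat\theta_0-\theta_0\|_{\widehat\Sigma}+|\widehat\sigma-\sigma| .$$

**Theorem 4.** *If $\widehat\Sigma$ is symmetric and $\eta_1<1$, then for all $\delta\ge0$,*
$$\sqrt{R(\widehat\theta(\delta),\delta)}\le\frac{1+\eta_1}{1-\eta_1}\sqrt{\tfrac43R^*(\delta)}+\frac{3\eta_2}{1-\eta_1}.$$

**Example 1 (Structured first stage).** Consider the risk $R_0$ of [1], so that $\sigma=\widehat\sigma=0$ for the test response. Let the covariates be centered and sub-Gaussian, with spectrum bounded away from $0$ and $\infty$. Let the $n$ training labels have independent centered sub-Gaussian noise of scale $\tau$. Suppose that $\theta_0$ is $s$-sparse with $s\log p=o(n)$, and that $\max_j\sum_{i:|i-j|>l}|\Sigma_{ij}|\le Cl^{-\alpha}$ for all $l\ge1$. The tapering estimator [13] and the LASSO [14] give
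$$\eta_1=O_p\Big(n^{-\frac{\alpha}{2\alpha+1}}+\sqrt{\tfrac{\log p}{n}}\Big),\qquad\eta_2=O_p\Big(\tau\sqrt{\tfrac{s\log p}{n}}\Big).$$
The factor $4/3$ thus holds up to vanishing errors, even when $p\gg n$.

## 5 Comparison with the Gaussian Rule

### 5.1 The new constant costs little on Gaussian data

**Proposition 1.** *If $(\mathbf x,y)$ is centered Gaussian, then $R(\theta_{1/\sqrt3}(\delta),\delta)\le1.06\,R^*(\delta)$ for every norm and every $\delta$.*

Changing $c_0$ to $1/\sqrt3$ therefore lowers the worst-case loss from about 64% to about 33%, at a cost below 6% in the Gaussian model.

### 5.2 When the Gaussian rule is asymptotically optimal

We now consider Euclidean attacks and typical coefficients. For each $p$, let $\mathbf z\in\mathbb R^p$ satisfy $\mathbb E\mathbf z\mathbf z^\top=I$, and put $\mathbf x=\Sigma^{1/2}\mathbf z$ and $y=\mathbf x^\top\theta_0$. Define
$$\Lambda(\Sigma,\theta_0)=\sup_{\delta>0}\frac{R(\theta_{c_0}(\delta),\delta)}{R^*(\delta)} .$$

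**Theorem 5.** *As $p\to\infty$, the following statements are equivalent.*

*(a) For every sequence of matrices $\Sigma$ with eigenvalues bounded away from $0$ and $\infty$, we have $\Lambda(\Sigma,\theta_0)\to1$ in probability when $\theta_0$ is uniform on the unit sphere.*

*(b) For every sequence of symmetric matrices $A$ with bounded spectral norm, $(\mathbf z^\top A\mathbf z-\operatorname{tr}A)/p\to0$ in probability.*

Both results of this section are proved in Appendix D. Condition (b) is the one that Yaskov [15] showed to be necessary and sufficient for the Marchenko–Pastur theorem to hold for orthogonal projections of $\mathbf z$. It holds for i.i.d. centered coordinates with a fixed law of unit variance [15], and for isotropic log-concave vectors [16].

A central limit theorem for typical projections would only identify the risk of $\theta_{c_0}$. Statement (a) needs more, because a competitor may steer its residual toward an atypical direction. We exclude this by controlling a subgradient of the mean absolute residual. The calculation with two independent copies of $\mathbf z$ follows an idea of Hall and Li [17].

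## 6 Conclusions and Future Directions

Second moments determine a linear predictor whose adversarial risk is within $4/3$ of the optimum. In the worst case, neither tuning nor higher moments improve this. The optimal rule differs from the Gaussian two-stage rule in a single constant.

Three questions remain. For $0<k\le1/\sqrt2$, we attain the sharp factor $\rho_k$ only with a tuned penalty, and we do not know whether second moments suffice. For $k>1/\sqrt2$, we have no matching lower bound. We also do not know the sharp factor for noiseless models with a prescribed condition number.

## Appendix A. Proofs in Section 2

**Lemma 1.** *For $0\le k<1$,*
$$\rho_k=\sup_{b>0}f_k(b),\qquad\text{where }f_k(b)=\frac{\big(1+\sqrt{1+2kb+b^2}\big)^2}{4+4kb+b^2}.$$

*Proof.* Write $\sqrt{1+2kb+b^2}=1+bt$. Then $b=2(t-k)/(1-t^2)$, and $t$ ranges over $(k,1)$ as $b$ ranges over $(0,\infty)$. Substitution gives
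$$2+bt=\frac{2(1-kt)}{1-t^2},\qquad 4+4kb+b^2=(2+bt)^2-\frac{4(t-k)^2}{1-t^2}.$$
Hence $1/f_k(b)=1-(1-t^2)(t-k)^2/(1-kt)^2$. ∎

*Proof of Theorem 1.* The first claim holds because $\theta'$ is feasible. Write $e=e_{\bar\theta}$, $e'=e_{\theta'}$, $r'=r(\theta')$, $b'=\delta\|\theta'\|$ and $\kappa=\kappa(\theta')$. If $r'=0$ or $b'=0$, then $R(\bar\theta,\delta)\le R(\theta',\delta)$. So assume that both are positive.

The segment from $\bar\theta$ to $\theta'$ is feasible, so $\mathbb E[e(e'-e)]\ge0$. Equivalently, $\|e-e'/2\|_{L^2}\le r'/2$. Since
$$|e|+\delta\|\bar\theta\|\le|e-e'/2|+\big(|e'|/2+b'\big),$$
the triangle inequality gives
$$\sqrt{R(\bar\theta,\delta)}\le r'/2+\sqrt{Q_\kappa(r'/2,b')} .$$
Square and divide by $R(\theta',\delta)=Q_\kappa(r',b')$. The ratio of the two risks is at most $f_\kappa(2b'/r')$. This equals $1$ if $\kappa=1$, and otherwise is at most $\rho_\kappa$ by Lemma 1. Finally, $\rho_\kappa\le\rho_k$, because $(t-k)/(1-kt)$ decreases in $k$. ∎

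## Appendix B. Proofs in Section 3

### B.1 Theorem 2, parts (1) and (2)

First let $0<k\le1/\sqrt2$, and fix $b,M>0$. Let $\xi$ be a uniform sign and $B$ an independent Bernoulli variable with mean $k^2$. Put $s=\sqrt{1+2kb+b^2}$ and
$$U=\xi B/k,\qquad V=(U+b\xi)/s,\qquad e=U+V,\qquad w=U-V .$$
Both $U$ and $V$ have unit $L^2$ norm, so $\mathbb E[ew]=0$. Neither $e$ nor $w$ vanishes identically.

Let $h=|e|+b$. Since $e$ has sign $\xi$, we have $\xi h=e+b\xi=(1+s)V$. Thus $\|h\|_{L^2}=1+s$. With $g=\mathbb Eh/\mathbb E[h|e|]$, define $P_\pm$ by
$$\mathbf x=(ge,\ \pm Mw),\qquad\theta_0=(b+1/g,\ 0),\qquad y=(1+gb)e .\tag{3}$$
The two distributions are symmetric and have the same invertible diagonal $\Sigma$. They also satisfy
$$R_{P_-}\big((\theta_1,\theta_2),1\big)=R_{P_+}\big((\theta_1,-\theta_2),1\big),\tag{4}$$
so their optimal risks agree. This common value is positive because $y\ne0$.

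Every residual has the form $\xi\,(a_0(1-B)+a_1B)$. As $k\le\sqrt{1-k^2}$, its mean absolute value satisfies
$$(1-k^2)|a_0|+k^2|a_1|\ \ge\ k\big(\sqrt{1-k^2}\,|a_0|+k|a_1|\big)\ \ge\ k\sqrt{(1-k^2)a_0^2+k^2a_1^2}.$$
Hence $P_\pm\in\mathcal P_k$.

For $\theta=(\theta_1,0)$, the definition of $g$ gives
$$\mathbb E\big[h(|e_\theta|+|\theta_1|)\big]=\big(|1+gb-g\theta_1|+g|\theta_1|\big)\,\mathbb E[h|e|]\ge(1+gb)\,\mathbb E[h|e|]=\mathbb Eh^2 .$$
By the Cauchy–Schwarz inequality,
$$R\big((\theta_1,0),1\big)\ge(1+s)^2\qquad\text{for all }\theta_1.\tag{5}$$
On the other hand, $\theta'=(b,\mp1/M)$ has residual $e+w=2U$. Therefore
$$R^*\le R(\theta',1)\le\mathbb E(2|U|+b+1/M)^2\longrightarrow4+4kb+b^2\qquad(M\to\infty).\tag{6}$$
By Lemma 1, we can choose $b$ and $M$ so that $(1+s)^2>(\rho_k-\eta)R(\theta',1)$. For the class $\mathcal P_0$, use the same construction with $b=2\sqrt2$ and a small positive $k$, noting that $f_k(2\sqrt2)\to4/3$ as $k\to0$.

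The matrix $\Sigma$ is diagonal and the second coordinate of $\theta_0$ vanishes. So the regularization path lies in $\{\theta_2=0\}$, and (5) proves part (1). By (4) and convexity, the average of the two risks at $(\theta_1,\theta_2)$ is at least $R_{P_+}((\theta_1,0),1)$. This proves part (2).

### B.2 Theorem 2, part (3)

Let $\mu_0$ be the law of $\mathbf x$ under the distribution $P_+$ just chosen for $\mathcal P_0$, and let $J(x_1,x_2)=(x_1,-x_2)$. We perturb $\mu_0$ so that every monomial that is odd in $x_2$ has integral zero. This already holds in degrees at most two. The construction is a version of the classical fact that a signed measure can have arbitrary moments [18].

Let $D^i_L$ be the signed measure on $\mathbb R$ with mass $(-1)^{i-l}\binom il/(i!L^i)$ at $lL$, for $l=0,\dots,i$. It integrates $t^i$ to one and all lower powers to zero. If $i+j=d$, then $D_L^i\otimes D_L^j$ integrates $x_1^ix_2^j$ to one and every other monomial of degree at most $d$ to zero. Moreover,
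$$\int(1+\|x\|_2)^{d-1}\,\mathrm d|D_L^i\otimes D_L^j|=O(1/L)\qquad(L\to\infty).$$

Fix $\zeta>0$. For $d=3,4,\dots$ in turn, choose a linear combination $\nu_d$ of these product measures with $i+j=d$ such that $\mu_0+\nu_3+\dots+\nu_d$ annihilates the monomials of degree $d$ that are odd in $x_2$. The coefficients do not depend on the value of $L$ used at this step. We can therefore take $L$ so large that
$$\int(1+\|x\|_2)^{d-1}\,\mathrm d|\nu_d|\le\zeta2^{-d}.$$
Later steps do not change the moments of degree at most $d$.

Write $\nu_d=\nu_d^+-\nu_d^-$ for the Jordan decomposition, and let $J_\#$ denote the image under $J$. Define the positive measure
$$\mu=\mu_0+\sum_{d\ge3}\big(\nu_d^++J_\#\nu_d^-\big).$$
All its absolute moments are finite, by the preceding bound and the finite support of each $\nu_d$. A monomial that is odd in $x_2$ has the same integral under $J_\#\nu_d^-$ as under $-\nu_d^-$. Hence $\mu$ annihilates all such monomials.

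Keep $y=\mathbf x^\top\theta_0$, and compute risks as integrals against $\mu$. Since $\mu\ge\mu_0$, the bound (5) persists. Since $\int(1+\|x\|_2)^2\,\mathrm d(\mu-\mu_0)\le\zeta$, the risk of $\theta'$ increases by $O(\zeta)$. For small $\zeta$ we thus still have $(1+s)^2>(4/3-\eta)R(\theta',1)$.

Normalize $\mu$ to a probability measure and symmetrize it under $x\mapsto-x$. Neither step changes ratios of risks or the vanishing of the moments above. Take the resulting law and its image under $J$ as the two covariate distributions. They have the same moments of all orders, $\Sigma$ is diagonal, and (4) holds. Parts (1) and (2) follow as before. ∎

### B.3 Remark 2

Take $e,w,b$ as in B.1 and an independent uniform sign $\xi'$. Put
$$\mathbf x=M\big(\xi',\ \pm w/\|w\|_{L^2}\big),\qquad y=bx_1+e .$$
Then $\Sigma=M^2I$ and $\theta_0=(b,0)$. The risk of $(\theta_1,0)$ is at least $M^2(b-\theta_1)^2$. By Jensen's inequality in $\xi'$, it is also at least $\mathbb E(|e|+|\theta_1|)^2$. So (5) holds up to $o(1)$ as $M\to\infty$. The vector $(b,\mp\|w\|_{L^2}/M)$ has residual $2U$, which gives the limit in (6). The rest of B.1 applies unchanged. ∎

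## Appendix C. Proofs in Section 4

### C.1 Theorem 3, upper bounds

Write $\theta=\theta_c(\delta)$, $e=e_\theta$, $r=r(\theta)$ and $b=\delta\|\theta\|$. Fix a competitor $\theta'$ and define $e',r',b'$ in the same way. Put
$$Q=Q_c(r,b),\qquad\alpha=r+cb,\qquad\beta=b+cr,$$
so that $\alpha r+\beta b=Q$. If $Q=0$, then $R(\theta,\delta)=0$. Assume $Q>0$.

Let $Z=e/r$ if $r>0$. If $r=0$, let $Z=e'/r'$, or $Z=1$ if also $r'=0$. In every case $\|Z\|_{L^2}=1$ and $e=rZ$. With $\kappa=\mathbb E|Z|$, we have $R(\theta,\delta)=Q_\kappa(r,b)$.

By optimality of $\theta$ and convexity of the norm, the function
$$t\mapsto Q_c\big(\|e+t(e'-e)\|_{L^2},\ b+t(b'-b)\big)$$
attains its minimum over $[0,1]$ at $t=0$. Its right derivative there is nonnegative, which gives
$$Q\le\alpha\,\mathbb E[Ze']+\beta b' .\tag{7}$$
Let $H=\alpha|Z|+(\beta-\kappa\alpha)_+$. Then $H\ge\alpha|Z|$, $\mathbb EH\ge\beta$, and
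$$N:=\mathbb EH^2=\alpha^2+(\beta^2-\kappa^2\alpha^2)_+ .$$
By (7) and the Cauchy–Schwarz inequality, $Q\le\mathbb E[H(|e'|+b')]\le\sqrt{N\,R(\theta',\delta)}$. Thus
$$R(\theta,\delta)\le\frac{Q_\kappa(r,b)\,N}{Q^2}\,R(\theta',\delta).\tag{8}$$

Suppose that $c\ge1/\sqrt3$.

**Case 1: $\beta\le\kappa\alpha$.** Here $N=\alpha^2$, and
$$\sqrt{Q_\kappa(r,b)N}\le(r+b)(r+cb)=Q+(1-c)b(r-b)\le Q+\frac{r^2}8\le\frac98Q .$$
The factor in (8) is at most $81/64<4/3\le1+c^2$.

**Case 2: $\beta>\kappa\alpha$.** Here $N=(1+c^2)(r^2+b^2)+4crb-\kappa^2\alpha^2$. Using $1+c^2\le4c^2$ and $\alpha^2\ge4crb$, we obtain
$$\begin{aligned}(1+c^2)Q_\kappa(r,b)+N-2(1+c^2)Q&=2(1+c^2)\kappa rb-4c^3rb-\kappa^2\alpha^2\\&\le-4crb\,(\kappa-c)^2\le0 .\end{aligned}$$
By the inequality of arithmetic and geometric means, $(1+c^2)Q_\kappa(r,b)N\le(1+c^2)^2Q^2$. The factor in (8) is again at most $1+c^2$.

Now suppose that $c=0$. By homogeneity, take $Q=r^2+b^2=1$. In Case 1, the factor in (8) is at most $[r(r+b)]^2$. In Case 2, put $a=\kappa r$ and $\bar a=\sqrt{1-a^2}\ge b$. The factor equals $(1+2ab)\bar a^2$, which is at most $[\bar a(\bar a+a)]^2$. Both bounds are at most
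$$\max_\phi\,[\cos\phi\,(\cos\phi+\sin\phi)]^2=\frac{3+2\sqrt2}4 .$$

### C.2 Theorem 3, lower bounds

Take $\delta=1$ and the Euclidean norm.

*The bound $\Gamma(c)\ge1+c^2$.* Let $0<g<c$. With $U$ as in B.1, put $x=gU$ and $y=U$. Then
$$S_c(\theta)\ge(r(\theta)+c|\theta|)^2\ge(1+(c-g)|\theta|)^2,\qquad S_c(0)=1 .$$
So $\theta_c=0$, which has risk $1$. The risk of $\theta=g/(1+g^2)$ tends to $1/(1+g^2)$ as $k\to0$. Now let $g\uparrow c$.

*The case $c=0$.* Let $x=g\xi$ and $y=\xi$, with $g=\sqrt2-1$. The minimizer of $S_0$ is $g/(1+g^2)$. Its risk is $(1+g)^2/(1+g^2)^2=(3+2\sqrt2)/4$, while the zero predictor has risk $1$.

*The case $c<1/\sqrt3$.* Use (3) with $b=2\sqrt2$, and let $k\to0$ and $M\to\infty$. Then $\limsup R^*\le12$ by (6), and
$$\mathbb Ee^2\to\tfrac83,\qquad\mathbb E|e|\to\tfrac{2\sqrt2}3,\qquad g\to\tfrac1{\sqrt2}.$$
The minimizer of $S_c$ has second coordinate zero. On that axis, $S_c$ and $R$ converge locally uniformly to $F_c$ and $F_{1/\sqrt3}$ respectively, where
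$$F_c(t)=Q_c\Big(\sqrt{8/3}\,\big|3-t/\sqrt2\big|,\ |t|\Big).$$
These functions are strictly convex and coercive, so the first coordinate of $\theta_c$ converges to the minimizer $t_c$ of $F_c$. Direct calculation gives
$$F_c'(2\sqrt2)=2\sqrt{8/3}\,\big(1/\sqrt3-c\big),\qquad F_{1/\sqrt3}(2\sqrt2)=16 .$$
Hence $t_c\ne2\sqrt2=t_{1/\sqrt3}$, and $\Gamma(c)\ge F_{1/\sqrt3}(t_c)/12>4/3$. ∎

### C.3 Theorem 4

Treat the estimates as fixed. Let $\mathbf z=\Sigma^{-1/2}\mathbf x$ and $W=(\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2})^{1/2}$, so that $\|W-I\|_{\rm op}\le\eta_1$. Let $\zeta=\epsilon/\sigma$ if $\sigma>0$, and let $\zeta$ be an independent uniform sign otherwise. Define
$$\tilde{\mathbf x}=\Sigma^{1/2}W\mathbf z,\qquad\tilde y=\tilde{\mathbf x}^\top\widehat\theta_0+\widehat\sigma\zeta .$$
This pair has parameters $(\widehat\theta_0,\widehat\Sigma,\widehat\sigma)$. By Theorem 3, its adversarial risk satisfies $\tilde R(\widehat\theta(\delta),\delta)\le\frac43\tilde R(\theta,\delta)$ for every $\theta$.

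The residuals of $\theta$ in the two models differ by
$$\mathbf z^\top(W-I)\Sigma^{1/2}(\theta_0-\theta)+\tilde{\mathbf x}^\top(\widehat\theta_0-\theta_0)+(\widehat\sigma-\sigma)\zeta ,$$
whose $L^2$ norm is at most $\eta_1r(\theta)+\eta_2$. Therefore
$$\Big|\sqrt{\tilde R(\theta,\delta)}-\sqrt{R(\theta,\delta)}\Big|\le\eta_1\sqrt{R(\theta,\delta)}+\eta_2 .$$
Apply this at $\widehat\theta(\delta)$ and at a minimizer of $R(\cdot,\delta)$, and use $1+2/\sqrt3<3$. ∎

## Appendix D. Proofs in Section 5

### D.1 Proposition 1

Use the notation of C.1 with $c=1/\sqrt3$. By (7), $Q\le\alpha r'+\beta b'$. We must deduce that $Q_{c_0}(r,b)\le1.06\,Q_{c_0}(r',b')$. Both inequalities are homogeneous and are unchanged when $(r,r')$ and $(b,b')$ are exchanged. So assume $r=1$ and $0\le b\le1$.

Since $Q_{c_0}(r',b')=(r'+c_0b')^2+(1-c_0^2)b'^2$, the Cauchy–Schwarz inequality gives
$$Q^2\le N_0\,Q_{c_0}(r',b'),\qquad N_0=\alpha^2+\frac{(\beta-c_0\alpha)_+^2}{1-c_0^2}.$$
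Applying $t\le\exp(t-1)$ to $Q_{c_0}(1,b)/Q$ and to $N_0/Q$, we see that the ratio of risks is at most $\exp\{(Q_{c_0}(1,b)+N_0-2Q)/Q\}$. As $\exp(0.055)<1.06$, it suffices to show that
$$G(b)=2(c_0-c)b-\tfrac23b^2+\frac{\big((1-cc_0)b-(c_0-c)\big)_+^2}{1-c_0^2}-0.055\,(1+2cb+b^2)$$
is negative on $[0,1]$.

On the interval where the positive part vanishes, $G(b)\le-0.055+0.378b-0.72b^2$. This quadratic has negative discriminant, so $G<0$ there. On the remaining interval, $G$ is a quadratic with leading coefficient greater than $0.07$, and hence convex. It is negative at the left endpoint, and $G(1)<-0.11$. ∎

### D.2 Theorem 5

For $u\in\mathbb R^p$, define $D(u)=\mathbb E_{\mathbf z}[\mathbf z\operatorname{sign}(\mathbf z^\top u)]$. Then
$$\mathbb E|\mathbf z^\top v|\ge D(u)^\top v\quad\text{for all }v,\quad\text{with equality at }v=u.\tag{9}$$

**Lemma 2.** *Assume (b). Let $A$ be symmetric with $\operatorname{tr}A=p$ and eigenvalues in $[1/K,K]$, where $K$ is fixed. If $u\sim N(0,A/p)$, then $\mathbb E\|D(u)-c_0u\|_2^2\to0$.*

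*Proof.* Let $s=s(\mathbf z)=(\mathbf z^\top A\mathbf z/p)^{1/2}$. By (b), there is a sequence $\eta_p\to0$ such that the set
$$G=\big\{\mathbf z:\ |s^2-1|\le\eta_p,\ \big|\|\mathbf z\|_2^2/p-1\big|\le\eta_p\big\}$$
has probability tending to one. Since $\mathbb E\|\mathbf z\|_2^2=p$, it follows that $\mathbb E[\|\mathbf z\|_2^2\,1_{G^c}]=o(p)$.

With $\psi(t)=\operatorname{sign}(t)-c_0t$, decompose
$$\begin{aligned}D(u)-c_0u={}&\mathbb E_{\mathbf z}[\mathbf z\operatorname{sign}(\mathbf z^\top u)1_{G^c}]+c_0\mathbb E[\mathbf z\mathbf z^\top(s^{-1}-1)1_G]\,u\\&-c_0\mathbb E[\mathbf z\mathbf z^\top1_{G^c}]\,u+\mathbb E_{\mathbf z}[\mathbf z\,\psi(\mathbf z^\top u/s)1_G].\end{aligned}$$
The first term has norm at most $\mathbb P(G^c)^{1/2}$. The matrix in the second has spectral norm $O(\eta_p)$. The matrix in the third lies between $0$ and $I$ and has trace $o(p)$. So the first three terms tend to zero in mean square.

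For the fourth, let $\mathbf z'$ be an independent copy of $\mathbf z$. Put
$$\varrho(\mathbf z,\mathbf z')=\frac{\mathbf z^\top A\mathbf z'}{p\,s(\mathbf z)s(\mathbf z')}\quad\text{on }G\times G,\qquad\varrho=0\quad\text{elsewhere}.$$
Standard normal variables $X,Y$ that are jointly Gaussian with correlation $\varrho$ satisfy $\mathbb E[\psi(X)\psi(Y)]=\frac2\pi(\arcsin\varrho-\varrho)$. This is at most $|\varrho|^3$ in absolute value. Since $\mathbb E(\mathbf z^\top\mathbf z')^2=p$, the mean square of the fourth term is at most
$$\mathbb E\big[|\mathbf z^\top\mathbf z'|\,|\varrho|^3\big]\le(p\,\mathbb E\varrho^6)^{1/2}.$$

Isotropy gives $\mathbb E[\varrho^2\mid\mathbf z]\le C/p$, with $C=2K^2$ for large $p$. Fix $a\in(0,1)$ and let $q(\mathbf z)=\mathbb P(|\varrho|>a\mid\mathbf z)$. Then
$$q(\mathbf z)\le\frac C{a^2p},\qquad p\,\mathbb E\varrho^6\le Ca^4+p\,\mathbb Eq(\mathbf z).$$
As $a$ is arbitrary, it remains to show that $p\,\mathbb Eq(\mathbf z)\to0$.

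Let $\gamma=a^2/(4K^2)$ and $m=\lfloor\gamma p\rfloor$. Draw further independent copies $\mathbf z_1,\dots,\mathbf z_m$, and let $\Pi$ be the orthogonal projection onto the span of the vectors $A\mathbf z_i$. If $|\varrho(\mathbf z,\mathbf z_i)|>a$ for some $i$, then for large $p$,
$$\mathbf z^\top\Pi\mathbf z\ge\frac{(\mathbf z^\top A\mathbf z_i)^2}{\|A\mathbf z_i\|_2^2}\ge\frac{a^2p}{2K^2}\ge\operatorname{tr}\Pi+\gamma p .$$
Condition (b) holds uniformly over symmetric matrices of norm at most one, since we may choose a nearly worst matrix for each $p$. Conditioning on $\Pi$ shows that the displayed event has probability $o(1)$. Hence $\mathbb E[1-(1-q)^m]\to0$.

Finally, $mq\le\gamma C/a^2=1/2$, so $1-(1-q)^m\ge mq/2$. Thus $m\,\mathbb Eq\to0$. ∎

The ratio $\Lambda$ does not change when $\theta_0$ is rescaled. We therefore take $\theta_0\sim N(0,I/p)$ in both directions of the proof.

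*Proof that (b) implies (a).* For $s\in[0,1]$, let $u_s$ be the unit vector in the direction of
$$\Sigma^{1/2}\big((1-s)\Sigma+sI\big)^{-1}\theta_0 .$$
The map $s\mapsto u_s$ is Lipschitz, with a constant that depends only on the spectral bounds for $\Sigma$. Given $\eta>0$, choose a finite grid, independent of $p$ and $\theta_0$, such that every $u_s$ is within $\eta/2$ of $u_{s'}$ for some grid point $s'$.

Apply Lemma 2 at each grid point, noting that the Gaussian vector there has norm tending to one. With probability tending to one, $\|D(u_{s'})-c_0u_{s'}\|_2\le\eta/2$ on the whole grid. On this event, (9) gives
$$\mathbb E|\mathbf z^\top u_s|\le c_0+\eta,\qquad\mathbb E|\mathbf z^\top v|\ge c_0(u_s^\top v)_+-\eta\|v\|_2\tag{10}$$
for all $s$ and all $v$.

Fix $\delta>0$ and use the notation of C.1 with $c=c_0$. By Proposition 1 of [1], $\theta_{c_0}(\delta)=\theta(\lambda)$ for some $\lambda\in[0,\infty]$, and $\lambda=0$ only if $\delta\le c_0\|\theta_0\|_2/\|\theta_0\|_{\Sigma^{-1}}$. Put $s=\lambda/(1+\lambda)$, with $s=1$ if $\lambda=\infty$. Then $e=r\,\mathbf z^\top u_s$.

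For a competitor $\theta'$, let $v=\Sigma^{1/2}(\theta_0-\theta')$ and $t=(u_s^\top v)_+\le r'$. We claim that
$$Q\le\alpha t+\beta b'.\tag{11}$$
If $\lambda>0$, this follows from (7). If $\lambda=0$, then $r=0$ and
$$c_0t=\frac{c_0\big(\theta_0^\top(\theta_0-\theta')\big)_+}{\|\theta_0\|_{\Sigma^{-1}}}\ge\delta\big(\|\theta_0\|_2-\|\theta'\|_2\big)=b-b' .$$
Multiplying by $b$ gives (11).

The right side of (11) is the inner product of $(r,b)$ and $(t,b')$ associated with the positive definite form $Q_{c_0}$. Hence $Q\le Q_{c_0}(t,b')$. By (10) and $2r'b'\le R(\theta',\delta)$, we have $Q_{c_0}(t,b')\le(1+\eta)R(\theta',\delta)$. The first bound in (10) gives $R(\theta_{c_0}(\delta),\delta)\le(1+\eta)Q$. Therefore $\Lambda\le(1+\eta)^2$ with probability tending to one. ∎

*Proof that (a) implies (b).* Let $0\preceq B\preceq I$ and $A=(I+B)/9$. The function $t/(1+t)^2$ maps $[2,7]$ onto an interval containing $[1/9,2/9]$. So we can choose $\Sigma$ with spectrum in $[2,7]$ and $\Sigma(\Sigma+I)^{-2}=A$. Put
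$$\theta=\theta(1),\qquad v=\Sigma^{1/2}(\theta_0-\theta)\sim N(0,A/p),\qquad r=\|v\|_2,\qquad\kappa=\kappa(\theta).$$
Then $\theta=\Sigma^{1/2}v$, so $\ell:=\|\theta\|_2^2/r^2\in[2,7]$.

Write $b=\delta\|\theta\|_2$. The gradient of $S_{c_0}$ vanishes at $\theta$ exactly when
$$\ell=\frac{b(b+c_0r)}{r(r+c_0b)} .$$
As a function of $b/r$, the right side is an increasing bijection of $(0,\infty)$. Hence some $\delta$ satisfies $\theta_{c_0}(\delta)=\theta$, and the corresponding $b/r$ lies in a fixed compact subset of $(0,\infty)$.

Consider $\theta^t=\theta+t(\theta-\theta_0)$ for $|t|\le1/2$. Its residual is $(1+t)e_\theta$, so
$$R(\theta^t,\delta)=S_{c_0}(\theta^t)+2(\kappa-c_0)(1+t)\,r\,\delta\|\theta^t\|_2 .$$
Since $\theta^\top(\theta_0-\theta)=r^2$, the derivative at $t=0$ is $2(\kappa-c_0)\,rb\,(1-1/\ell)$. Since $\|\theta-\theta_0\|_2\le\|\theta\|_2/2$, the function and its second derivative are bounded by an absolute constant times $r^2$. Taking $t$ to be a small multiple of $c_0-\kappa$ yields
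$$\Lambda(\Sigma,\theta_0)\ge1+c_1(\kappa-c_0)^2$$
for an absolute constant $c_1>0$. By (a), $\kappa\to c_0$ in probability.

Let $Y=(\mathbf z^\top A\mathbf z/p)^{1/2}$ and $a=(\operatorname{tr}A/p)^{1/2}$. Average the identity $\mathbb E_{\mathbf z}|\mathbf z^\top v|=\kappa r$ over $\theta_0$. The left side becomes $c_0\mathbb EY$. The right side becomes $c_0a+o(1)$, because $\kappa\le1$ and $r-a\to0$ in $L^2$. As $\mathbb EY^2=a^2$, we get $\mathbb E(Y-a)^2\to0$.

This proves (b) for the matrices $I+B$. Subtracting the case $B=0$ proves it for $B$. Every bounded sequence of symmetric matrices is a fixed multiple of a difference of two such sequences, so (b) follows. ∎
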